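# Utility Theory for Sequential Decision Making without the Independence Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard axiomatic accounts of the reward hypothesis rely on the von Neumann-Morgenstern (VNM) independence axiom, which many risk-sensitive objectives violate. We replace it by strict respect for stochastic dominance, in processes whose states are all reachable from one another. For infinite trajectories of a finite process, consider a weakly continuous memoryless preference order in which every lottery has a sure equivalent. We prove that it ranks lotteries by a certainty equivalent of an affine-reward return if and only if it satisfies one combinatorial condition, which we call no padding. A two-state example shows that the condition can fail. If two transitions overlap in value and never begin interchangeable trajectories, the condition is automatic, and the preference is given by a single translation-invariant risk measure of the return. For finite trajectories with common endpoints, no richness assumption is needed. There, VNM continuity, dominance, and invariance under common prefixes and suffixes force a preference order to depend only on the distribution of a cumulative sum of scalar rewards.

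## 1. Introduction

The reward hypothesis of reinforcement learning (RL) identifies goals with maximizing the expectation of a cumulative scalar signal (Sutton & Barto, 2018). This is a claim about time, that a trajectory is evaluated by accumulating rewards, together with a claim about risk, that a lottery is evaluated by an expectation.

Shakerinava & Ravanbakhsh (2022) derive the first claim from the second. A VNM utility is unique up to positive affine transformation. If prepending a transition preserves preferences, it must therefore act on utility by an affine map, whose coefficients are a reward and a reward multiplier. The result is their Affine-Reward Markov Decision Process (AR-MDP), and a further axiom makes the rewards additive.

This argument is unavailable for an agent that violates independence, because a transition could then act by any increasing map. Yet risk-sensitive and distributional RL abandon the expectation and keep the return (Bellemare et al., 2023; Pires et al., 2025). We ask whether rewards are still justified for such agents. A positive answer is known when each period offers a connected continuum of outcomes (Bommier et al., 2019). A process with finitely many transitions has no such continuum.

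For finite communicating processes, under weak continuity and the existence of sure equivalents, we determine exactly when memorylessness and stochastic dominance produce an AR-MDP (Theorem 1). There is one obstruction, and it does occur (Theorem 3). It requires exact ties between trajectories. When two transitions overlap in value without leading to such ties, we also obtain the form of the agent's attitude to risk (Theorem 2). For undiscounted rewards, we give a characterization that needs neither sure equivalents nor finiteness of the process (Theorem 4).

Sections 2 and 3 fix the axioms and the setting. Section 4 treats affine rewards, Section 5 constructs the counterexample, and Section 6 treats additive rewards. Section 7 reviews earlier work, and Section 8 discusses consequences and limitations.

## 2. Background

A *lottery* is a probability distribution over outcomes, and $pL+(1-p)M$ denotes a mixture. We identify an outcome with the lottery that yields it surely. We write $\succsim$, $\succ$ and $\approx$ for weak preference, strict preference and equivalence.

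> **Axiom 1 (Order).** The relation $\succsim$ is complete and transitive.

Independence requires that $L\succsim M\iff pL+(1-p)N\succsim pM+(1-p)N$ for all lotteries and all $p\in(0,1]$. We keep only the case in which $L$ and $M$ are sure outcomes.

> **Axiom 2 (Monotonicity).** For all outcomes $x,y$, lotteries $N$ and $p\in(0,1]$,
> $$x\succsim y\iff px+(1-p)N\succsim py+(1-p)N.$$

Replacing outcomes one at a time shows that a finitely supported lottery is weakly preferred to any that it stochastically dominates, and strictly preferred if the dominance is strict. We call Axioms 1 and 2 the *SD axioms*.

The following notion takes the place of expectation. All intervals in this paper have positive length.

**Definition (Mean).** A *mean* on a compact interval $I$ is a weakly continuous map $\rho$ from distributions on $I$ to $I$ such that $\rho(\delta_x)=x$, and $x\mapsto\rho(p\delta_x+(1-p)F)$ is strictly increasing for every $F$ and $p\in(0,1]$.

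For a random variable $X$, we write $\rho(X)$ for the mean of its law. A mean on $\mathbb R$ is a map on bounded distributions that restricts to a mean on every compact interval.

**Example.** Let $\rho(X)$ be the average of $\mathbb E[X]$ and the expectation of the worst half of $X$, which is a conditional value at risk (CVaR). This is a mean. It prefers a sure $1$ to a fair gamble between $0$ and $3$, whose value is $3/4$. Mixing each option equally with a sure $0$ gives the values $1/4$ and $3/8$. The preference reverses, so independence fails.

## 3. The Sequential Setting

Only the possible transitions of a Controlled Markov Process (CMP) matter here. We therefore view a CMP as a directed multigraph with states $\mathcal S$ and a nonempty set of transitions $\mathcal T$. It is *communicating* if every state is reachable from every other. A one-state CMP models arbitrary sequences of events.

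A *trajectory* is a path, $\epsilon$ is the empty trajectory, and a *loop* is a finite trajectory that ends where it starts. Concatenation is written $vw$ or $v\cdot w$, and applies to a lottery outcome by outcome. We only compare lotteries that start at the same state.

The next axiom is due to Shakerinava & Ravanbakhsh (2022).

> **Axiom 3 (Memorylessness).** If the finite trajectory $w$ ends where $L$ and $M$ start, then $w\cdot L\succsim w\cdot M\iff L\succsim M$.

An AR-MDP equips the CMP with rewards $r:\mathcal T\to\mathbb R$ and multipliers $m:\mathcal T\to(0,\infty)$. Let $m(w)$ be the product of the multipliers along $w$. We call a finite AR-MDP *discounted* if $m(w)<1$ for every nonempty loop $w$. Products along trajectories then decay geometrically, so the *return*
$$u(t_1t_2\cdots)=\sum_{k\ge1}m(t_1\cdots t_{k-1})\,r(t_k)$$
is continuous and satisfies $u(t\cdot\omega)=r(t)+m(t)u(\omega)$.

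## 4. Memoryless Decision Making without Independence

In this section the CMP is finite and communicating. The outcomes at $s$ form the compact space $\Omega_s$ of infinite trajectories from $s$, and lotteries are Borel probability measures on $\Omega_s$. A preference is *nontrivial* if it has at least one strict comparison.

> **Axiom 4 (Weak continuity).** The sets $\{L:L\succsim M\}$ and $\{L:M\succsim L\}$ are weakly closed for every $M$.

> **Axiom 5 (Sure equivalents).** Every lottery is equivalent to some trajectory.

We call Axioms 1–5 the *SD⋆ axioms*. Two finite trajectories with the same endpoints are *interchangeable*, written $v\equiv w$, if $v\cdot\omega\approx w\cdot\omega$ for every continuation $\omega$. Let $n(w)\in\mathbb Z^{\mathcal T}$ count how often $w$ uses each transition.

> **Axiom 6 (No padding).** If $v\equiv w$ and $n(w)\ge n(v)$ in every coordinate, then $n(w)=n(v)$.

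In words, adding transitions to a trajectory and rearranging it cannot produce an interchangeable one. The axiom holds whenever interchangeable trajectories have equal length.

**Theorem 1 (SD⋆ utility theorem).** *A nontrivial preference on a finite communicating CMP satisfies the SD⋆ axioms and no padding if and only if there is a discounted AR-MDP $(r,m)$, with return $u$, for which each $I_s=u(\Omega_s)$ is an interval carrying a mean $\rho_s$ such that*

1. *$L\succsim M\iff\rho_s(u(L))\ge\rho_s(u(M))$ for lotteries starting at $s$;*
2. *$\rho_s(r(t)+m(t)X)=r(t)+m(t)\rho_{s'}(X)$ for every transition $t$ from $s$ to $s'$ and every $I_{s'}$-valued $X$.*

Here $u(L)$ is the distribution of the return under $L$.

Say that two transitions $t,t'$ from the same state *compete* if both of the following hold:

- There are continuations with $t\cdot\omega_1\succ t'\cdot\omega_2$ and $t'\cdot\omega_3\succ t\cdot\omega_4$.
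- No trajectory beginning with $t$ is interchangeable with one beginning with $t'$.

**Theorem 2 (Risk measure theorem).** *Suppose that a preference on a finite communicating CMP satisfies the SD⋆ axioms and that some two transitions compete. Then no padding holds, and the representation in Theorem 1 can be chosen so that all $\rho_s$ are restrictions of one mean $\rho$ on $\mathbb R$ satisfying*
$$\rho(X+c)=\rho(X)+c,\qquad \rho(m(t)X)=m(t)\rho(X)\qquad(c\in\mathbb R,\ t\in\mathcal T).\tag{1}$$

**Example.** Take one state, two transitions with rewards $0$ and $1$, the multiplier $0.9$, and the mean of Section 2. The returns fill $[0,10]$, because the two transitions map this interval onto $[0,9]$ and $[1,10]$. The transitions compete, because $0.9$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. This agent satisfies the hypotheses of Theorem 2 and violates independence.

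We prove the two theorems together. The plan is to represent transitions as maps between intervals, and then to find coordinates that make all these maps affine.

### 4.1. Transitions as symmetries

Given means $\rho$ on $I$ and $\rho'$ on $I'$, a *symmetry* is a continuous strictly increasing map $g$ from a compact interval $J\subseteq I$ into $I'$ such that $\rho'(g(X))=g(\rho(X))$ for all $J$-valued $X$. Restrictions, inverses and compositions of symmetries are symmetries. A *coordinate* is an increasing homeomorphism onto a real interval. Changing coordinates carries means and symmetries along.

**Lemma 1.** *A nontrivial SD⋆ preference is represented by $L\mapsto\rho_s(u(L))$, where $u$ maps $\Omega_s$ continuously onto $I_s=[0,1]$ and $\rho_s$ is a mean. Each transition $t$ from $s$ to $s'$ induces a symmetry $f_t:I_{s'}\to I_s$ with $u(t\cdot\omega)=f_t(u(\omega))$.*

*Proof.* A complete transitive relation with closed contour sets on a compact metric space has a continuous utility (Debreu, 1964). Let $U_s$ be such a utility on the lotteries from $s$. Memorylessness and communication make every $U_s$ nonconstant, so we may take its range to be $[0,1]$. Its restriction $u$ to trajectories is onto by Axiom 5.

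Suppose that $u(L)=u(M)$. Then $L$ and $M$ have a coupling supported on the closed set $\{(\omega,\omega'):u(\omega)=u(\omega')\}$. Approximate it weakly by finitely supported measures on that set. Their two marginals are equivalent by monotonicity, so $L\approx M$ by continuity.

Thus $U_s(L)=\rho_s(u(L))$ for some $\rho_s$. The map $L\mapsto u(L)$ is a continuous surjection of compact metric spaces, hence a quotient map, so $\rho_s$ is continuous. Monotonicity makes it a mean.

Memorylessness gives a strictly increasing $f_t$ with $U_s(t\cdot L)=f_t(U_{s'}(L))$. It is continuous because $U_{s'}$ is a quotient map, and the same identity shows that it is a symmetry. ∎

For $w=t_1\cdots t_k$, put $f_w=f_{t_1}\circ\cdots\circ f_{t_k}$, and call its image $I_w$ a *cell* of depth $k$. We always regard a map together with the states that index its domain and codomain. With this convention, $v\equiv w$ means $f_v=f_w$.

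The cells of depth $k$ from $s$ cover $I_s$. Their lengths tend to zero uniformly in $k$, by uniform continuity of $u$. Since the CMP communicates, we obtain:

**(C)** *Every subinterval of $I_s$ contains a cell whose trajectory ends at any prescribed state.*

If all $f_t$ are affine in some coordinates, write $f_t(x)=r(t)+m(t)x$. Because cells shrink, this AR-MDP is discounted and $u$ is its return. Finding such coordinates therefore yields the representation in Theorem 1.

**Lemma 2.** *Symmetries between the means $\rho_s$ have the following properties.*

*(a) Two symmetries with the same domain and codomain that agree at two points are equal.*

*(b) For each $\delta>0$, the symmetries whose domains have length at least $\delta$ share a modulus of continuity.*

*(c) A nonconstant uniform limit of symmetries is a symmetry.*

*Proof.* Put $B(x,y,p)=\rho((1-p)\delta_x+p\delta_y)$, and define $B'$ likewise for the mean on the codomain. For $x<y$, the map $p\mapsto B(x,y,p)$ is an increasing homeomorphism onto $[x,y]$. A symmetry satisfies
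$$g(B(x,y,p))=B'(g(x),g(y),p).\tag{2}$$

Hence $g(x)$ and $g(y)$ determine $g$ on $[x,y]$. For $z>y$, write $y=B(x,z,p)$ with $0<p<1$. The equation $g(y)=B'(g(x),g(z),p)$ determines $g(z)$ by strict monotonicity. The case $z<x$ is symmetric. This proves (a).

For (b), take $x,y$ to be the endpoints of the domain. The solution $p$ of $B(x,y,p)=z$ is uniformly continuous on the compact set $\{x\le z\le y,\ y-x\ge\delta\}$. The function $B'$ is also uniformly continuous, and there are finitely many states.

For (c), the limit commutes with the means by weak continuity. By (2), it is constant or strictly increasing. ∎

Let $\mathcal H$ be the set of maps $f_v^{-1}f_w$, where $v,w$ start at the same state and $I_w\subseteq I_v$. Such a map records the position of one cell inside another. Its *size* is the length of its image. We call the preference *discrete* if, for every $\delta>0$, only finitely many members of $\mathcal H$ have size at least $\delta$.

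### 4.2. The non-discrete case

**Lemma 3.** *If the preference is not discrete, there are coordinates in which every $f_t$ is affine and all $\rho_s$ are restrictions of a mean on $\mathbb R$ satisfying (1).*

*Proof.* **Step 1: translations.** By Lemma 2 and the Arzelà–Ascoli theorem, there are distinct $h_n\in\mathcal H$, with a common domain $I_q$ and a common codomain, that converge uniformly to a symmetry $h$. We may assume $h_n\ne h$.

On $[1/4,3/4]$, the symmetries $g_n=h^{-1}h_n$ are defined for large $n$ and converge uniformly to the identity. Each has at most one fixed point. Among two disjoint subintervals, one therefore contains no fixed point for infinitely many $n$. Pass to a subsequence on which $g_n-\mathrm{id}$ has constant sign there. If necessary, invert the maps and shrink the interval. We obtain $g_n>\mathrm{id}$ on an interval $[a,a+4\delta]$.

Let $k_n$ be the largest integer such that the iterate $g_n^{k_n}$ is defined on $[a,a+3\delta]$ and moves no point of it by more than $\delta$. Its largest displacement tends to $\delta$, because single steps tend to zero. Fix a free ultrafilter, and take the limits along it
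$$\varphi_\theta=\lim_n g_n^{\lfloor\theta k_n\rfloor}\quad\text{on }[a,a+3\delta],\qquad 0\le\theta\le1.$$
These limits are uniform by Lemma 2(b). They lie within $\delta$ of the identity, so they are nonconstant and hence symmetries. They are nondecreasing in $\theta$, with $\varphi_1\ne\mathrm{id}$, and
$$\varphi_{\theta+\theta'}=\varphi_\theta\varphi_{\theta'}\quad\text{on }[a,a+2\delta]\qquad(\theta+\theta'\le1).$$
The uniform limit $\varphi_{0+}$ as $\theta\downarrow0$ is also a symmetry. It satisfies $\varphi_{0+}\varphi_{0+}=\varphi_{0+}$ on $[a,a+2\delta]$, so by injectivity it is the identity there.

Choose $x_0\in[a,a+\delta]$ not fixed by $\varphi_1$. The preceding facts show that $\theta\mapsto\varphi_\theta(x_0)$ is continuous. It is also strictly increasing. Otherwise injectivity would give $\varphi_{\theta'}(x_0)=x_0$ for some $\theta'>0$. Then $\varphi_{1/N}$ would fix $x_0$ for large $N$, and so would $\varphi_1$.

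Use $\theta$ as a coordinate on the orbit $J$ of $x_0$. In this coordinate, the restriction $\rho$ of $\rho_q$ to $J$ is *translation invariant*: $\rho(X+c)=\rho(X)+c$ whenever both sides are defined. By (C), each $I_s$ is mapped into $J$ by some $f_w$. Pulling the coordinate back along these maps makes every $\rho_s$ a restriction of $\rho$.

**Step 2: convexity.** We claim that every symmetry $g$ of a translation-invariant mean is affine, strictly convex or strictly concave.

Extend $\rho$ by translation to all $X$ whose range has diameter at most $|J|$. The proof of Lemma 2(a) still applies to the symmetries $g$ and $g(\cdot+d)+c$. Consequently, if $g(\cdot+d)-g$ takes some value twice, it is constant.

Suppose that $g(x+d)-2g(x)+g(x-d)=0$ for some $x$ and $d>0$. Then $g(\cdot+d)-g$ is constant. For $0<d'<d$, it follows that $g(\cdot+d')-g$ has equal values at $x-d$ and $x$, so it is constant too. Thus $g$ is affine. Otherwise the second difference has a constant strict sign on its connected domain, which proves the claim.

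**Step 3: a dilation.** We find a subinterval, a coordinate on it, and $\lambda\in(0,1)$ such that $\rho$ is translation invariant and
$$\rho(\lambda X+c)=\lambda\rho(X)+c\tag{3}$$
whenever both sides are defined. If all $f_t$ are already affine, a loop with a small cell supplies $\lambda$.

Otherwise some $f_t$ is strictly convex or strictly concave. Choose an interior point where it has a derivative different from $0$ and $1$. Translating, and inverting if necessary, gives a convex or concave symmetry $g$ with $g(0)=0$ and $g'(0)=\lambda\in(0,1)$. Choose $d>0$ such that $0<g(x)<x$ on $(0,d]$.

The functions $\eta_n=g^n/g^n(d)$ take values in $[0,1]$ and are all convex or all concave. A subsequence converges locally uniformly on $(0,d)$ to some $\eta$. Since $g(y)/y\to\lambda$ as $y\downarrow0$,
$$\eta\circ g=\lambda\eta,\qquad \eta(g^k(d))=\lambda^k\quad(k\ge1).$$
A flat piece of a nondecreasing convex function extends all the way to the left, and one of a nondecreasing concave function extends all the way to the right. The displayed values therefore show that $\eta$ is strictly increasing on $(0,g^2(d))$.

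The mean is translation invariant in each coordinate $\eta_n$, because $g^n$ is a symmetry. By weak continuity, it is translation invariant in the coordinate $\eta$. In that coordinate $g$ is multiplication by $\lambda$, which gives (3).

Now extend $\rho$ to all bounded $X$ by the formula $\lambda^{-n}(\rho(\lambda^nX+c)-c)$, where $c$ is an interior point and $n$ is large. Translation invariance and (3) make this independent of the choices. The result is a mean on $\mathbb R$ that commutes with translations and with multiplication by $\lambda$. Using (C) again, choose coordinates in which every $\rho_s$ is a restriction of this mean.

**Step 4: affinity.** Suppose that some $f_t$ is strictly convex in the new coordinates. Translate it to a symmetry $f$ with $f(0)=0$ and with $0$ interior to its domain. Then $\tilde f(x)=f(\lambda x)/\lambda$ is also a symmetry. The difference $f-\tilde f$ vanishes at $0$ and is positive elsewhere. For small $c>0$, the symmetries $f$ and $\tilde f+c$ therefore agree at two points but not at $0$, contradicting Lemma 2(a).

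Strict concavity is excluded in the same way. By Step 2, $f_t(x)=r(t)+m(t)x$. Hence $\rho(m(t)X)=m(t)\rho(X)$ when $X$ has a small range, and scaling by powers of $\lambda$ extends this to all bounded $X$. ∎

### 4.3. The discrete case

Discreteness forces nested cells to have interchangeable extensions.

**Lemma 4.**

*(a) There is $\delta_0>0$ such that every symmetry $g:I_q\to I_s$ admits a cell $I_\beta\subseteq g(I_q)$ with $|g^{-1}(I_\beta)|\ge\delta_0$.*

*(b) If the preference is discrete and $h\in\mathcal H$, then $hf_\alpha=f_\beta$ for some trajectories $\alpha,\beta$.*

*Proof.* (a) If $g$ is onto, take $\beta=\epsilon$. Otherwise choose $\omega$ with $u(\omega)=g(1/2)$, and let $\beta=\beta't$ be its shortest prefix whose cell lies in $g(I_q)$. Then $I_{\beta'}$ contains $g([0,1/2])$ or $g([1/2,1])$. So the symmetry $f_{\beta'}^{-1}g$ has a domain of length at least $1/2$. It maps $g^{-1}(I_\beta)$ onto $I_t$. Since there are finitely many transitions, Lemma 2(b) gives the bound.

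(b) Fix a state $o$. For a trajectory $\zeta$ ending at $o$, let
$$N(\zeta)=\{h'\in\mathcal H:\ h'\text{ has size at least }\delta_0,\text{ and }f_\zeta h'=f_\alpha\text{ for some }\alpha\}.$$
These are subsets of one finite set, and $N(w\zeta)\supseteq N(\zeta)$. Choose $\zeta$ to maximize $|N(\zeta)|$. Prefixing $\zeta$ then leaves $N(\zeta)$ unchanged.

Let $h=f_v^{-1}f_w$. After prefixing $\zeta$, we may assume that it starts where $w$ ends. Applying (a) to $hf_\zeta$ gives $\beta$ such that
$$h'=f_{w\zeta}^{-1}f_{v\beta}\in N(w\zeta)=N(\zeta).$$
Thus $f_\zeta h'=f_\alpha$ for some $\alpha$, and $hf_\alpha=f_\beta$. ∎

**Lemma 5.** *If the preference is discrete and satisfies no padding, there are coordinates in which every $f_t$ is affine.*

*Proof.* We construct measures that each transition rescales by a constant.

**Step 1: consistent durations.** The vectors $n(w)-n(v)$ with $v\equiv w$ form a subgroup of $\mathbb Z^{\mathcal T}$, since two such relations can be concatenated through a connecting trajectory. By Axiom 6, this subgroup contains no nonzero nonnegative vector. Neither does its real span, because a rational subspace that meets the standard simplex does so at a rational point.

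Separating the span from the simplex gives a strictly positive vector $\ell$ orthogonal to the span. Put $\ell(w)=\langle\ell,n(w)\rangle$. Then $v\equiv w$ implies $\ell(v)=\ell(w)$.

For $h=f_v^{-1}f_w\in\mathcal H$, define $\ell(h)=\ell(w)-\ell(v)$. This depends only on $h$. Indeed, fix $\alpha,\beta$ as in Lemma 4(b). Every representation of $h$ satisfies $w\alpha\equiv v\beta$, so $\ell(h)=\ell(\beta)-\ell(\alpha)$.

**Step 2: a critical exponent.** Let $\mathcal F_s$ be the set of distinct maps $f_w$ with $w$ starting at $s$. Give $h\in\mathcal H$ the weight $e^{-\kappa\ell(h)}$, and set
$$Z(\kappa)=\sum_s\sum_{f\in\mathcal F_s}e^{-\kappa\ell(f)}.$$
The series converges for large $\kappa$. It diverges for small positive $\kappa$, because two loops with disjoint cells, which exist by (C), generate a free semigroup.

The set on which it converges is open. To see this, suppose $Z(\kappa)<\infty$. For large $D$, the finitely many maps $f_w$ with $D\le\ell(w)\le D+\max_t\ell(t)$ have total weight less than $1$. This remains true for a slightly smaller $\kappa$. Every trajectory splits into blocks of this kind and one remainder with $\ell<D$, so a geometric series bounds $Z$ at the smaller exponent.

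There is therefore $\kappa_0>0$ such that $Z(\kappa)$ is finite for $\kappa>\kappa_0$ and tends to infinity as $\kappa\downarrow\kappa_0$. Put $m(w)=e^{-\kappa_0\ell(w)}$. From now on, $\kappa\in(\kappa_0,\kappa_0+1]$.

For $h\in\mathcal H$, Lemma 4(a) gives $hh'=f_\beta$, where $h'\in\mathcal H$ has size at least $\delta_0$. There are finitely many such $h'$. The pair $(h',f_\beta)$ determines $h$ by Lemma 2(a), and $\ell(h)=\ell(\beta)-\ell(h')$. So $\mathcal H$ has total weight at most $CZ(\kappa)$ for a constant $C$. Every $f\in\mathcal F_s$ with image in $I_v$ equals $f_vh$ for some $h\in\mathcal H$. Hence
$$\sum_{f\in\mathcal F_s:\ \operatorname{im}f\subseteq I_v}e^{-\kappa\ell(f)}\le Ce^{-\kappa\ell(v)}Z(\kappa).\tag{4}$$

**Step 3: limiting measures.** Along a suitable sequence $\kappa\downarrow\kappa_0$, take the weak limits
$$\mu_s=\lim\frac1{Z(\kappa)}\sum_{f\in\mathcal F_s}e^{-\kappa\ell(f)}\delta_{f(0)}.$$
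Any finite set of maps contributes nothing to these limits. If $w$ goes from $s$ to $s'$, injectivity of $f\mapsto f_wf$ gives
$$\mu_s(f_w(A))\ge m(w)\mu_{s'}(A)\tag{5}$$
for Borel sets $A$. The total mass of the measures is $1$, so communication and (5) make each $\mu_s$ nonzero. By (C), each has full support.

The measures have no atoms. Fix $x\in I_s$. For every $k$, there are a neighborhood $V$ of $x$ and depth-$k$ cells $I_v,I_{v'}$ that contain its left and right parts, respectively. Take a smaller open neighborhood $V'$ whose closure lies in the interior of $V$. All but finitely many $f$ with $f(0)\in V'$ have image in $V$.

Fix, at each state, two trajectories with disjoint cells. For each $f$ with image in $V$, one of these trajectories $\alpha$ makes the image of $ff_\alpha$ miss $x$. That image then lies in $I_v$ or in $I_{v'}$. The assignment $f\mapsto(\alpha,ff_\alpha)$ is injective by Lemma 2(a), and it changes weights by a bounded factor. So (4) gives $\mu_s(V')\le C'(m(v)+m(v'))$, with $C'$ independent of $k$. Letting $k\to\infty$ shows that $\mu_s(\{x\})=0$.

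Likewise, (4) bounds by $Cm(w)$ the mass of every open set with closure in the interior of $I_w$. Together with (5) and the absence of atoms, this gives a constant $c>0$ such that
$$c\le K(w):=\mu_s(I_w)/m(w)\le C\tag{6}$$
for every trajectory $w$, where $s$ is its initial state.

**Step 4: equality in (5).** By (5), prefixing a trajectory cannot decrease $K$. Fix $\varepsilon\in(0,1)$ and choose $v$ with $K(v)\ge(1-\varepsilon)\sup K$. Call a cell *good* if its trajectory has $v$ as a suffix.

Let $t$ go from $s$ to $s'$, and define $\nu(A)=\mu_s(f_t(A))/m(t)$ on $I_{s'}$. This measure is atomless and has full support. Also $\nu(I_w)=m(w)K(tw)$, so good cells satisfy
$$(1-\varepsilon)\nu(I_w)\le\mu_{s'}(I_w).\tag{7}$$

Every cell $I_w$ contains a good cell $I_{w\alpha v}$, where $\alpha$ is a connecting trajectory of bounded length. By (6), this good cell carries at least a fixed positive fraction of $\nu(I_w)$.

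Use the distribution function of $\nu$ as a coordinate, so that $\nu$ becomes Lebesgue measure. For each $k$, the set of points in no good cell of depth at least $k$ has no density point. By the Lebesgue density theorem, it is null. Almost every point therefore lies in arbitrarily small good cells.

By the Vitali covering theorem, every open interval $J$ is, up to a $\nu$-null set, a disjoint union of good cells contained in it. Summing (7) gives $(1-\varepsilon)\nu(J)\le\mu_{s'}(J)$. Letting $\varepsilon\to0$ and using (5), we obtain $\nu=\mu_{s'}$.

In the coordinates $x\mapsto\mu_s([0,x])$, each $f_t$ is therefore affine with slope $m(t)$. ∎

### 4.4. Proofs of the theorems

*Proof of Theorem 1.* If the axioms hold, Lemma 3 or Lemma 5 provides affine coordinates, and hence the representation.

Conversely, the representation gives order, monotonicity and weak continuity. Property 2 gives memorylessness, and $\rho_s(u(L))\in u(\Omega_s)$ gives sure equivalents. If $v\equiv w$, their affine maps agree on an interval, so $m(v)=m(w)$. Suppose that $n(w)-n(v)$ were nonnegative and nonzero. Since $v$ and $w$ have the same endpoints, it would be a circulation, hence a sum of count vectors of nonempty loops. This would give $m(w)<m(v)$, a contradiction. ∎

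*Proof of Theorem 2.* Let $t,t'$ compete. The preference is nontrivial, and $I_t\cap I_{t'}$ is an interval. By (C), some $w$ beginning with $t'$ has $I_w\subseteq I_t$. If the preference were discrete, Lemma 4(b) would give $w\alpha\equiv t\beta$, which is excluded. So Lemma 3 applies. No padding follows from the converse direction of Theorem 1. ∎

## 5. A Memoryless Preference without Rewards

No padding was used only to assign consistent durations to transitions. We now show that it does not follow from the other axioms.

**Theorem 3.** *There is an SD⋆ preference on a communicating CMP with two states and six transitions whose ranking of sure trajectories has no utility satisfying $u(t\cdot\omega)=r(t)+m(t)u(\omega)$ with $m>0$.*

*Proof.* Let $I_1=I_2=[-1,1]$. At state $s\in\{1,2\}$, transitions $a_s,b_s$ lead to the other state $\bar s$, and $c_s$ stays at $s$. Assign them the maps
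$$a(x)=\frac{x-1}2,\qquad b(x)=\frac{x+1}2,\qquad c_s(x)=\begin{cases}x/4,&x\le0,\\ x/4^s,&x\ge0.\end{cases}$$
These are contractions, and the images of $a$ and $b$ cover $[-1,1]$. So $u_0(t_1t_2\cdots)=\lim_k f_{t_1\cdots t_k}(0)$ is continuous and onto at each state. Rank trajectories by $u_0$.

**No affine rewards exist.** Direct substitution gives
$$c_1a_1\equiv a_1b_2b_1,\qquad c_1b_1\equiv b_1a_2a_1,\qquad c_2a_2\equiv a_2b_1b_2,\qquad c_2b_2\equiv b_2(a_1a_2)^2.$$
Interchangeable trajectories must have equal multipliers. The first two relations give $m(b_1b_2)=m(a_1a_2)$, and the last two give $m(b_1b_2)=m(a_1a_2)^2$. Hence $m(a_1a_2)=1$, and prepending $a_1a_2$ adds a constant to utility. The constant is zero, because the trajectory $(a_1a_2)^\infty$ is unchanged by this operation. But $a(a(x))<x$ for $x>-1$, a contradiction.

It remains to construct means for which all six maps are symmetries.

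**Invariant distributions on intervals.** We first define a distribution $\nu^s_{x,y}$ on each $[x,y]\subseteq I_s$. Start from the uniform distributions and repeat the following update. If $[x,y]$ lies in the image of $f\in\{a,b\}$, the new $\nu^s_{x,y}$ is the image under $f$ of the old $\nu^{\bar s}_{f^{-1}x,f^{-1}y}$. If $x<0<y$, combine the new one-sided distributions as
$$\nu^s_{x,y}=\frac{|x|^s\nu^s_{x,0}+y\,\nu^s_{0,y}}{|x|^s+y}.\tag{8}$$

By induction, $\nu^s_{-1,y}$ and $\nu^s_{0,y}$ remain uniform. Thus the distribution function $Q_s(x,z,y)=\nu^s_{x,y}([x,z])$ satisfies
$$Q_s(x,z,y)=\frac{|x|^sQ_s(x,\min(z,0),0)+\max(z,0)}{|x|^s+y}\qquad(x<0<y,\ x\le z\le y).\tag{9}$$
Induction also shows that every iterate has these properties:

- $Q_s$ is jointly continuous, and nonincreasing in $x$ and in $y$.
- $\nu^s_{x,1}$ has density at most $2/(1-x)$.
- $\nu^s_{x,y}$ has a positive density on $[x,y]$, at most $4/(y-x)^2$.

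The two density bounds use $|x|^s\le|x|$ and $|x|^s+y\ge(y-x)^2/2$, respectively.

After $k$ updates, further updates change $\nu^s_{x,y}$ only on the at most two dyadic intervals of length $2^{1-k}$ that contain $x$ or $y$ in their interiors. By the density bound, the distribution functions converge uniformly on each set $\{y-x\ge\delta\}$. The limit family is fixed by the update and has full supports. Its $Q_s$ is continuous and nonincreasing in $x$ and $y$.

For $x<z<y$, this monotonicity is strict. When $x<0<y$, strictness follows from (9). Any other interval reduces to this case after finitely many applications of $a^{-1}$ and $b^{-1}$, and the same reduction works when an endpoint moves slightly inward.

By construction, $a$ and $b$ preserve the family. The map $c_s$ preserves its one-sided members by the four relations above. It multiplies both weights in (8) by $4^{-s}$, so it preserves the other members as well.

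**Invariant means.** Fix $s$. For $z<y$, let $k(x,z,y)=Q_s/(1-Q_s)$ if $x<z$, and let $k(x,z,y)=0$ otherwise. This function is continuous. For $x<z$, it is strictly increasing in $z$, strictly decreasing in $x$ and $y$, and tends to infinity as $y-z\to0$ with $z-x$ bounded away from zero.

For a distribution $F\ne\delta_z$, define
$$G(F,z)=\int_{y>z}\left(\int k(x,z,y)\,dF(x)\right)^{-1}dF(y)\in[0,\infty].$$
This is a gain-to-loss ratio. For uniform $\nu^s_{x,y}$ it would equal $\mathbb E(X-z)^+/\mathbb E(z-X)^+$.

The function $G$ is jointly continuous. If $F$ has mass below $z$, the outer integrand, extended by zero to $y\le z$, is jointly continuous near $(F,z)$. If $F$ has no mass below $z$, choose $y_0>z$ with $F((y_0,1])>0$. Along any sequence converging to $(F,z)$, the inner integral tends to zero uniformly for $y\ge y_0$, so $G$ tends to infinity.

When $F$ is not a point mass, $G(F,z)$ decreases strictly from infinity to zero as $z$ crosses the convex hull of its support. Let $\rho_s(F)$ be the solution of $G(F,z)=1$, and put $\rho_s(\delta_z)=z$. In all cases $G(F,z)>1$ for $z<\rho_s(F)$ and $G(F,z)<1$ for $z>\rho_s(F)$. Continuity of $G$ therefore makes $\rho_s$ continuous.

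Moving positive mass upward from a point $x$ strictly increases $G$ at $z=\rho_s(F)$. If $x<z$, it lowers every inner integral. If $x\ge z$, it moves that mass to where the outer integrand is larger. Hence $\rho_s$ increases strictly. The same conclusion is immediate when $F$ is a point mass. Thus $\rho_s$ is a mean.

All six maps preserve $Q$, hence $G$, so they are symmetries. The preference represented by $\rho_s(u_0(L))$ satisfies the SD⋆ axioms. ∎

## 6. An Axiom for Cumulative Rewards

We now turn to finite trajectories and allow countably many states and transitions. Lotteries have finite support. We compare lotteries whose trajectories all share one initial state and one final state, as happens when episodes end with a reset. The only continuity assumption is the one from VNM theory.

> **Axiom 7 (Mixture continuity).** If $L\succsim M\succsim N$, then $pL+(1-p)N\approx M$ for some $p\in[0,1]$.

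Shakerinava & Ravanbakhsh (2022) explain their additivity axiom through one of its consequences: fixed parts of a trajectory can be ignored. Memorylessness says this of a common beginning. We add the corresponding statement for a common ending.

> **Axiom 8 (Suffix invariance).** If $w$ starts where $L$ and $M$ end, then $L\cdot w\succsim M\cdot w\iff L\succsim M$.

We call Axioms 1–3, 7 and 8 the *SD+ axioms*. Given rewards $r$, let $R(w)$ be their sum along $w$, and let $R(L)$ be the distribution of this sum under $L$.

**Theorem 4 (SD+ utility theorem).** *A preference on a communicating CMP satisfies the SD+ axioms if and only if there are a subgroup $\Gamma\subseteq\mathbb R$, rewards $r:\mathcal T\to\Gamma$, and a relation $\trianglerighteq$ on finitely supported distributions on $\Gamma$ such that*
$$L\succsim M\iff R(L)\trianglerighteq R(M),$$
*where $\trianglerighteq$ is complete, transitive, mixture continuous, strictly increasing in stochastic dominance, and invariant under common shifts by elements of $\Gamma$.*

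*The rewards are unique up to positive scaling and the addition of a potential difference $\phi(s')-\phi(s)$.*

We use a theorem of Alimov (1950); see Fuchs (1963, Chapter XI). In a totally ordered semigroup, distinct elements $v,w$ form an *anomalous pair* if $v^n<w^{n+1}$ and $w^n<v^{n+1}$ for all $n\ge1$, or if both reverse inequalities hold for all $n\ge1$. Alimov's theorem states that a totally ordered cancellative semigroup without anomalous pairs embeds, as an ordered semigroup, in $(\mathbb R,+)$.

*Proof.* The representation immediately implies the axioms. Assume the axioms hold.

**Loops have additive values.** By Axioms 3 and 8, the loops at any state form a totally ordered cancellative semigroup modulo $\approx$. Suppose that it has an anomalous pair. Reversing the preference preserves the axioms, so we may assume that
$$\epsilon\prec v\prec w,\qquad v^n\prec w^n\prec v^{n+1}\quad(n\ge1).$$

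Let $L_p=pv+(1-p)\epsilon$. These lotteries improve strictly with $p$, and $v\cdot L_p=L_p\cdot v$. Continuity gives $p_n$ with $w^n\approx L_{p_n}\cdot v^n$. Then
$$w\cdot L_{p_n}\cdot v^n\approx w^{n+1}\approx v\cdot L_{p_{n+1}}\cdot v^n.$$
Cancelling the suffix gives $w\cdot L_{p_n}\approx v\cdot L_{p_{n+1}}$. By monotonicity, $w\cdot L_p\succ v\cdot L_p$ for every $p$. So $p_n$ increases strictly to a limit $p_*$, and
$$w\cdot L_{p_*}\succ v\cdot L_{p_*}\succ w\cdot L_{p_n}\qquad\text{for all }n.$$
Continuity now gives $q$ with $w\cdot L_q\approx v\cdot L_{p_*}$. This requires $p_n<q<p_*$ for all $n$, which is impossible.

Alimov's theorem therefore applies at every state. In particular, loops at the same state commute up to $\approx$. Fix a state $o$, and let $R_o$ be an additive representation of the order on its loops.

**Transitions have rewards.** Let $\alpha,\alpha'$ go from $o$ to $s$, and let $\beta,\beta'$ go back. Commuting two loops at $s$ gives
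$$\alpha(\beta\alpha')(\beta'\alpha)\beta\approx\alpha(\beta'\alpha)(\beta\alpha')\beta.$$
Applying $R_o$ and cancelling one term yields
$$R_o(\alpha\beta)+R_o(\alpha'\beta')=R_o(\alpha\beta')+R_o(\alpha'\beta).\tag{10}$$

For each $s$, fix $\alpha_s$ from $o$ to $s$ and $\beta_s$ from $s$ to $o$, with $\alpha_o=\beta_o=\epsilon$. For $w$ from $s$ to $s'$, put
$$R(w)=R_o(\alpha_sw\beta_{s'})-R_o(\alpha_{s'}\beta_{s'}).$$
By (10), $R(vw)=R(v)+R(w)$, so $R$ is the sum of the rewards $r(t)=R(t)$. By Axioms 3 and 8, it represents the order on trajectories with common endpoints.

**Lotteries are ranked by their reward distributions.** Let $P$ be the set of values of $R_o$, and let $\Gamma=P-P$. Given finitely supported $F,F'$ on $\Gamma$, some $c\in P$ shifts both supports into $P$. Choose lotteries of loops at $o$ with these shifted reward distributions, and define $F\trianglerighteq F'$ by comparing them.

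Monotonicity makes the choice of lotteries irrelevant. Memorylessness makes the choice of $c$ irrelevant, since two choices $c,c'$ can both be replaced by $c+c'$. The relation is thus invariant under shifts by $P$, hence by $\Gamma$, and it inherits the other stated properties. For $L,M$ from $s$ to $s'$, prepending $\alpha_s$ and appending $\beta_{s'}$ preserves their order and shifts both reward distributions equally. This proves the representation.

**Uniqueness.** Any other rewards $r'$ induce, through their sums on loops at $o$, a strictly increasing homomorphism $\Gamma\to\mathbb R$. Such a homomorphism is multiplication by some $\lambda>0$. Hence $r'-\lambda r$ sums to zero on every loop at $o$. If $\phi(s)$ is its sum along $\alpha_s$, then $r'(t)-\lambda r(t)=\phi(s')-\phi(s)$. ∎

**Example.** Continuity cannot be omitted. With one state and two transitions $a,b$, order trajectories by length and then alphabetically. Compare two lotteries by the probability of the best trajectory on which they differ. All the other SD+ axioms hold, and so does independence. But $ab\not\approx ba$, so no sum of rewards represents the ranking.

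## 7. Related Works

Koopmans (1960) showed that stationary preferences have a recursive utility whose aggregator may be nonlinear. Epstein (1983) showed that expected utility makes the aggregator affine. In RL, Pitis (2019), Shakerinava & Ravanbakhsh (2022) and Bowling et al. (2023) obtain rewards with variable discounts from the VNM axioms. Shakerinava et al. (2025) remove continuity and obtain lexicographic rewards. These four works all assume independence.

The closest precedent is Bommier et al. (2019), which develops Kochov (2015); see also Bommier et al. (2017). The idea that stationarity and monotonicity can force an affine aggregator without expected utility is theirs. They treat subjective uncertainty, which we do not, and they assume that each period's outcomes range over a connected space. Theorems 1 and 2 apply to finitely many transitions on a communicating graph. Theorem 3 shows that the conclusion can fail in this setting, even when sure equivalents exist. Haskell (2026) derives general time and risk aggregators for history-dependent preferences over a finite horizon.

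Another line of work takes the return as given and asks how to evaluate its distribution (Marthe et al., 2023; Mu et al., 2024). Frisch et al. (2026) regard continuity and strict stochastic dominance as convincing axioms for MDPs, but find the usual justifications of translation invariance and homogeneity unsuitable. Under its hypotheses, Theorem 2 derives translation invariance, and homogeneity under the multipliers, from comparisons of trajectory lotteries.

Several proof ideas come from other fields. Lemma 3 is modeled on Solodov's theorem about groups of homeomorphisms with at most one fixed point each (see Farb & Franks, 2003), and on the related classification of measurement scales (Narens, 1981; Alper, 1987). Its third step is the classical Koenigs–Lévy linearization. The maps in $\mathcal H$ and the maximality argument in Lemma 4 come from the study of overlapping self-similar sets (Bandt & Graf, 1992; Zerner, 1996), where the maps are affine by assumption. The measures in Lemma 5 follow Patterson (1976). The function $G$ in Section 5 adapts the Omega ratio of Keating & Shadwick (2002).

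## 8. Discussion

In the settings of Theorems 1 and 4, the two claims in the reward hypothesis can be separated. An agent may reject expected utility and still be bound to evaluate trajectories through scalar rewards. This gives an axiomatic reason to formulate its objective in terms of a return distribution.

Theorem 2 also shows how little is needed to recover the expectation. If $\lambda<1$ is the multiplier of a loop, then $\rho(X)=\lambda^{-n}\rho(\lambda^nX)$ for every $n$. An agent that is risk neutral for small stakes, meaning $\rho(\varepsilon X)/\varepsilon\to\mathbb E[X]$ as $\varepsilon\downarrow0$, therefore maximizes expected return at all stakes.

The results have limits. All assume communication, and strict monotonicity excludes pure CVaR, although it allows its mixtures with the expectation. Theorem 4 does not compare trajectories with different endpoints. Theorem 1 does not contain the original AR-MDP theorem: weak continuity excludes loops with multiplier at least $1$, and sure equivalents exclude sets of returns with gaps. We have not determined how far the assumption of sure equivalents can be relaxed.
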